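# Mean Shift, Folding, and the Shapes of Clusters

Claude

*Autonomous unpublished manuscript*

Abstract—**A cluster of mean shift is a set of starting points whose trajectories share a limit. This paper asks which finite families of disjoint compact sets in $R^n$, $n\ge2$, can be put into distinct clusters by a suitable choice of data. With a Gaussian kernel this is possible exactly when a diffeomorphism moves the sets into disjoint balls, so Gaussian clusters never enclose or link one another. Every other Lipschitz kernel with a sufficiently fast decaying gradient separates every such family in the plane, once the bandwidth is large. In higher dimensions this is proved for families with a rotational symmetry. The flat and truncated Gaussian kernels separate every family in every dimension $n\ge2$, again at large bandwidth.**

Index Terms—**Mean shift, cluster analysis, basin of attraction, Gaussian kernel, folding.**

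## I. Introduction

Fix a kernel $K$ on $X=R^n$, a finite data set $S\subset X$, and positive weights $w(s)$. Following Cheng [1], who generalized the procedure of Fukunaga and Hostetler [2], write

$$m(x)=\frac{\sum_{s\in S}K(s-x)w(s)s}{\sum_{s\in S}K(s-x)w(s)}.\tag{1}$$

The *trajectory* of $x$ is $x,m(x),m(m(x)),\dots$, with the data held fixed. Points whose trajectories have the same limit form a *cluster*. Since [1] allows the shift to start anywhere, a cluster is a region of $X$ and has a shape.

Mean shift is often recommended because it finds clusters of arbitrary shape [3]. This paper takes that phrase literally. Given a kernel and some disjoint compact sets, is there a data set that puts each set inside its own cluster? For instance, can one cluster contain a whole circle while another contains its center?

This question does not appear to have been studied. Carreira-Perpiñán [4], [5] observed nonconvex and disconnected clusters numerically for Gaussian mixtures. He also noted that the Jacobian of Gaussian mean shift is a local covariance matrix. As the bandwidth shrinks, trajectories follow the gradient lines of the density [6], [7], and the basins of nondegenerate modes under this flow are topological balls [8]. That limit is the same for a wide class of kernels. We show that the shapes attainable by the iteration itself do depend on the kernel, and that the Gaussian is the exception.

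Several ideas are borrowed from other subjects. That homeomorphisms cannot pull nested sets apart is familiar for neural differential equations [9]. Generating diffeomorphisms from a restricted family of vector fields is a theme of control theory [10], and folding is a known source of the power of neural networks [11]. The difficulty here is to obtain such operations from one fixed set of positively weighted data, and to obtain a fold from an arbitrarily small departure from the Gaussian.

Section II defines the problem and two classes of kernels. Section III proves the obstruction for Gaussian kernels, and Section IV shows that it is the only one. Section V shows that every other Lipschitz kernel with a fast decaying gradient can fold space, which settles the planar problem for these kernels. Section VI treats kernels that end with a jump.

## II. Kernels and Patterns

Throughout, $n\ge2$. We write $x=(x_1,x')$, denote the coordinate vectors by $e_1,\dots,e_n$, and put $e=e_1$. The line spanned by $e$ is the *axis*. *Axial symmetry* means invariance under orthogonal maps of $x'$.

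### A. Kernels

As in [1], a kernel is $K(x)=k(\|x\|^2)$ with a nonnegative, nonincreasing, integrable profile $k$. We assume $k(0)>0$. The kernel of bandwidth $\alpha$ is $K_\alpha(x)=K(x/\alpha)$. A kernel is *Gaussian* if it is a multiple of $G^\beta(x)=e^{-\beta\|x\|^2}$ for some $\beta>0$.

DEFINITION 1. *A kernel is* soft *if it is Lipschitz and, for some $C$ and some $\gamma>1$,*

$$\|\nabla K(x)\|\le M(x):=Ce^{-\|x\|^\gamma}\quad\text{almost everywhere}.\tag{2}$$

*It is* sharp *if it is positive and Lipschitz on a closed ball $\|x\|\le\lambda$, $\lambda>0$, and zero outside.* □

EXAMPLE 1. The Gaussian, Epanechnikov, and biweight kernels are soft, and so are finite sums of Gaussians. The flat and truncated Gaussian kernels are sharp. □

### B. Patterns

DEFINITION 2. *A* pattern *is a finite family $A_1,\dots,A_r$ of disjoint nonempty compact subsets of $X$. A kernel* separates *the pattern if there are a finite weighted data set and distinct points $z_1,\dots,z_r$ such that the trajectory of every point of $A_i$ is defined and converges to $z_i$. The pattern is* split *if a diffeomorphism of $X$ maps the $A_i$ into pairwise disjoint closed balls.* □

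EXAMPLE 2. A sphere and its center are not split. Neither are two closed curves in $R^3$ with nonzero linking number. □

REMARK 1. The bandwidth matters for truncated kernels. If $K$ vanishes beyond radius $\lambda$, no step is longer than $\lambda$. Such a kernel cannot separate a ring of width greater than $\lambda$ from a set with points on both sides of the ring. This is why the general constructions below use $K_\alpha$ with $\alpha$ large. □

## III. Gaussian Kernels

THEOREM 1. *Every pattern separated by a Gaussian kernel is split.*

PROOF. Let $\ell(x)=\frac1{2\beta}\log\sum_s w(s)G^\beta(s-x)$. Then $m(x)=x+\nabla\ell(x)$, as in [1, Theorem 2]. The function $\ell(x)+\|x\|^2/2$ is convex, being a positive multiple of the logarithm of a sum of exponentials of affine functions. Hence

$$\ell(m(x))-\ell(x)\ge\tfrac12\|m(x)-x\|^2.\tag{3}$$

We first show that convergence is uniform on $A_i$, by the argument of Absil, Mahony, and Andrews [12], which was applied to mean shift in [13]. Since $\ell$ is analytic, the Łojasiewicz inequality gives $C$ and $\theta\in(0,1)$ such that

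$$|\ell(x)-\ell(z_i)|^{1-\theta}\le C\|\nabla\ell(x)\|$$

on an open ball $B_i$ of some radius $\rho$ about $z_i$. Take $\rho$ so small that the closures of these balls are disjoint.

Along a trajectory $x_t\to z_i$, the numbers $d_t=\ell(z_i)-\ell(x_t)$ are nonnegative and nonincreasing. If $x_t\in B_i$ and $d_t>0$, concavity and (3) give

$$d_t^\theta-d_{t+1}^\theta\ge\theta d_t^{\theta-1}(d_t-d_{t+1})\ge\frac{\theta}{2C}\|x_{t+1}-x_t\|.$$

If $d_t=0$, the trajectory has stopped. So the trajectory never leaves $B_i$ after entering the neighborhood

$$U_i=\{x;\ \|x-z_i\|+(2C/\theta)|\ell(x)-\ell(z_i)|^\theta<\rho\}.$$

The open sets $m^{-t}(U_i)$ cover $A_i$. By compactness, there is a $T$ with $m^T(A_i)\subset B_i$ for all $i$.

For $\delta>0$, the map $x\mapsto m(x)+\delta x$ is the gradient of a smooth strongly convex function, and so is a diffeomorphism of $X$. For small $\delta$, its $T$th iterate also maps each $A_i$ into $B_i$. □

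## IV. Mean Shift on a Conveyor

In this section and the next, $K$ is soft. We first use continuous data, and write $m_\mu$ for (1) with the sums replaced by integrals against a measure $\mu$. An exponential density will carry the pattern along the axis, and local changes of that density will deform the pattern as it passes.

### A. Obstacles

By (2), $K(x)=O(e^{-\|x\|^\gamma})$. Since $K$ is radial,

$$\int K(u)e^{z\cdot u}\,du=Z(z\cdot z),\qquad z\in \mathbb C^n,\tag{4}$$

where the dot product is bilinear and $Z$ is an entire function with real Taylor coefficients. We have $Z(0)>0$, and $Z(-t)\to0$ as $t\to+\infty$ by the Riemann–Lebesgue lemma. In particular, $Z$ is not a polynomial.

DEFINITION 3. *Fix $a>0$. The* conveyor *is the measure $d\mu_0=e^{as_1}ds/Z(a^2)$. An* obstacle *is a smooth compactly supported function $\varphi>-1$. The sample mean of $(1+\varphi)\mu_0$ is denoted by $m_\varphi$.* □

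The probability density $\kappa(u)=K(u)e^{au_1}/Z(a^2)$ has mean $ve$ for some $v>0$. Substituting $s=x+u$ gives

$$m_\varphi(x)=x+ve+F_\varphi(x),\qquad F_\varphi(x)=\frac{\int\varphi(x+u)(u-ve)\kappa(u)\,du}{1+\int\varphi(x+u)\kappa(u)\,du}.\tag{5}$$

The denominator is at least $1+\min\varphi$. Both integrals and all their derivatives are $O(e^{-\|x\|})$. Translating $\varphi$ translates $F_\varphi$.

The following maps are modeled on those of classical scattering theory.

CLAIM 1. Let $\varphi$ be an obstacle.

1) For each $y\in X$, there is a unique two-sided trajectory $x_t$ of $m_\varphi$ with $x_t-tve\to y$ as $t\to-\infty$. The *entry map* $E_\varphi(y)=x_0$ is $C^1$ and is the locally uniform limit of $m_\varphi^T(y-Tve)$. Moreover, $x_t=E_\varphi(y+tve)$.

2) The set of $y$ for which $x_t-tve$ stays bounded is open. On it, the *passage map* $P_\varphi(y)=\lim_{t\to+\infty}(x_t-tve)$ exists and is $C^1$. Its Jacobian is the product of the $Dm_\varphi(x_t)$, and $P_\varphi(y+ve)=P_\varphi(y)+ve$.

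3) Let $\chi$ be another obstacle, and put $\varphi_T=\varphi+\chi(\cdot-2Tve)$. As the integer $T$ tends to infinity,
$$P_{\varphi_T}\to P_\chi\circ P_\varphi,\qquad E_{\varphi_T}(\cdot+2Tve)-2Tve\to E_\chi\circ P_\varphi,$$
uniformly on compact sets on which the respective limits are defined.

PROOF. In the moving frame $y_t=x_t-tve$, the iteration is

$$y_{t+1}=y_t+F_\varphi(y_t+tve).\tag{6}$$

On a ball of radius $\rho$ about the origin, the last term has size and Lipschitz constant at most $c_t=O(e^{-v|t|})$.

Suppose a solution stays in the ball of radius $\rho-1$ over some range of times. Consider a sequence that starts within $\delta$ of it and obeys (6) up to errors of total size $\delta$. By induction, this sequence stays within

$$2\delta\prod_t(1+c_t)\tag{7}$$

of the solution, provided (7) is less than 1.

The $c_t$ with very negative $t$ have a small sum. By (7), the solutions started from $y$ at time $-T$ converge locally uniformly as $T\to\infty$, and the limit is the only solution tending to $y$ in the past. Their Jacobians converge as well, being products of matrices with summable distances from the identity. This proves 1). Applying the same estimates over all times proves 2).

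For 3), the two supports are disjoint when $T$ is large, and (5) gives

$$F_{\varphi_T}(x)-F_\varphi(x)=O(e^{-\|x-2Tve\|}),\qquad F_{\varphi_T}(x)-F_\chi(x-2Tve)=O(e^{-\|x\|}).$$

Use the first estimate for $t\le T$ and the second for $t\ge T$. In each range the total error is $O(e^{-vT})$, so (7) applies. □

DEFINITION 4. *A continuous map from an open set $U\subset X$ to $X$ is* realizable *if, on each compact subset of $U$, it is a uniform limit of maps $P_\varphi+c$ with $c\in X$.* □

Translations are realizable, and so are locally uniform limits of realizable maps. Compositions are realizable by Claim 1 and the identity $P_\chi(y+c)=P_{\chi(\cdot+c)}(y)+c$.

### B. Deformations

Passage maps commute with translation by $ve$, so we can hope to prescribe them only on a slab such as $\Gamma=\{|y_1|<v/2\}$. Identify $\Gamma$ with $X$ through $\psi(y)=(\tan(\pi y_1/v),y')$. Let $\mathcal G$ be the set of continuous maps $g:X\to X$ for which $\psi^{-1}\circ g\circ\psi$ is realizable. This set is closed under composition and locally uniform limits.

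LEMMA 1. *$\mathcal G$ contains every orientation-preserving smooth embedding of $X$ into $X$.*

PROOF. Call a continuous vector field $V$ *available* if it has the following property. For every compact $C$, every $\eta>0$, and all small $\varepsilon>0$, some realizable map is within $\eta\varepsilon$ of $y+\varepsilon V(y)$ on $C$.

Available fields include the constants and are closed under positive linear combinations and locally uniform limits. By convergence of Euler's method, the flow of an available Lipschitz field is realizable.

*Step 1.* Let $\varphi$ be smooth with compact support, and put $\Phi=\sum_t\varphi(\cdot+tve)$. By (5) and (6), locally uniformly,

$$P_{\varepsilon\varphi}(y)=y+\varepsilon V_\Phi(y)+O(\varepsilon^2),\qquad V_\Phi(y)=\int\Phi(y+u)(u-ve)\kappa(u)\,du.$$

Every smooth $\Phi$ that is $v$-periodic in $y_1$ and compactly supported in $y'$ arises in this way. Taking limits, $\pm V_\Phi$ is also available when $\Phi$ has polynomial growth in $y'$.

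*Step 2.* For $j\ge2$ and $\Phi=y_j^2$, the field $V_\Phi$ is a positive multiple of $y_je_j$ plus a constant. Hence every $\Lambda=\operatorname{diag}(1,\lambda_2,\dots,\lambda_n)$ with $\lambda_j>0$ is realizable. It follows that $\Lambda^{-1}V(\Lambda y)$ is available whenever $V$ is.

*Step 3.* Fix a nonzero multiple $\theta$ of $2\pi/v$ and a vector $\xi=(\xi_2,\dots,\xi_n)$ with nonzero entries. Apply Step 1 to the real and imaginary parts of $e^{i(\theta y_1+\omega\cdot y')}$, where each $\omega_j$ has the sign of $\xi_j$. Then apply Step 2 with $\lambda_j=\xi_j/\omega_j$.

By (4), all real multiples of the real and imaginary parts of $e^{i(\theta y_1+\xi\cdot y')}b(\omega)$ are available, where

$$b_1(\omega)=2\zeta Z'(q)-vZ(q),\qquad b_j(\omega)=\frac{2i\omega_j^2}{\xi_j}Z'(q)\quad(j\ge2),$$

with $\zeta=a+i\theta$ and $q=\zeta^2-\|\omega\|^2$.

We claim that the vectors $b(\omega)$ span $\mathbb C^n$. Since $Z'\not\equiv0$, there is no linear relation among $b_2,\dots,b_n$. Suppose there is one involving $b_1$. Taking all $\omega_j^2$ equal and continuing analytically, we get

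$$vZ(q)=\bigl(2\zeta+c(\zeta^2-q)\bigr)Z'(q)$$

for some constant $c$ and all $q$. If $c=0$, then $Z'(0)/Z(0)=v/(2\zeta)$ is not real, which is false. If $c\ne0$, expanding about the zero of the linear factor shows that $Z$ is a polynomial, which is also false. This proves the claim.

Thus the real part of $b\,e^{i(\theta y_1+\xi\cdot y')}$ is available for every $b\in\mathbb C^n$.

*Step 4.* These exponentials span a dense set of continuous functions on any compact $C\subset\Gamma$. Indeed, let a measure $\sigma$ on $C$ annihilate them. By continuity it does so for all $\xi$. For each $\xi$, the projection of $e^{i\xi\cdot y'}\sigma$ to the circle $y_1\bmod v$ is then a multiple of Lebesgue measure. It vanishes on an arc, so it is zero. Therefore $\sigma=0$.

Every smooth field with compact support in $\Gamma$ can thus be approximated by available fields, uniformly on compact subsets of $\Gamma$. Euler's method shows that its flow is realizable on $\Gamma$. The same follows for time-dependent fields by making them piecewise constant in time.

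Finally, an orientation-preserving embedding of $X$ agrees on any given compact set with the time-one map of a compactly supported time-dependent field [14, Ch. 8]. □

### C. Traps

LEMMA 2. *Suppose some $g\in\mathcal G$ maps the sets of a pattern into pairwise disjoint closed balls. Then $K_\alpha$ separates the pattern whenever the pattern lies in $\alpha\Gamma$. The data may be given equal weights.*

PROOF. Call a closed ball $B$ a *trap* for $\mu$ if $m_\mu$ maps $B$ into its interior and

$$J_\mu(x)=\frac{\int M(s-x)\|s-m_\mu(x)\|\,d\mu(s)}{\int K(s-x)\,d\mu(s)}<1\quad\text{on }B.$$

Differentiating (1) shows that $\|Dm_\mu\|\le J_\mu$ almost everywhere. So $m_\mu$ is a contraction on a trap, and all trajectories entering it have one limit.

*One trap.* Let $B$ be the ball of radius $\rho$ about the origin, where $k(4\rho^2)>0$. A smooth radial bump supported in $\|s\|\le\delta$ has $B$ as a trap when $\delta<\rho$ is small, because $J=O(\delta)$. So does the conveyor plus a large multiple of this bump. Let $\chi_0$ be the corresponding obstacle.

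The axis is invariant under $m_{\chi_0}$, and every point $te$ with $t<-\delta$ moves forward. The image of the axis under $E_{\chi_0}$ is a forward invariant interval that is unbounded below. It therefore contains all these points, and so meets the interior of $B$.

*Several traps.* Put $\chi=\sum_{i=1}^r\chi_0(\cdot-iLe_2)$. For large $L$, the balls $B_i=B+iLe_2$ are disjoint traps. By (7), the image of $E_\chi$ still meets the interior of each. The open set

$$V_i=\{y;\ E_\chi(y+tve)\in\operatorname{int}B_i\text{ for some integer }t\}$$

is nonempty and invariant under translation by $\pm ve$. Hence it meets $\Gamma$.

*Steering.* By scaling, it suffices to separate the sets $A_i'=A_i/\alpha\subset\Gamma$ with $K$. As $n\ge2$, an orientation-preserving diffeomorphism can move disjoint balls into any prescribed nonempty open sets. Compose the embedding $\alpha\psi^{-1}$, the map $g$, and such a diffeomorphism. By Lemma 1, we obtain a member of $\mathcal G$ that sends $\psi(A_i')$ into $\psi(V_i\cap\Gamma)$.

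Thus $P_\varphi(A_i')+c\subset V_i$ for some $\varphi$ and $c$. After translating $\chi$, we may take $c=0$. By compactness, one $t$ serves for all points of the pattern.

Now place $\chi$ far downstream from $\varphi$. The translated balls remain traps. By parts 3) and 1) of Claim 1, for large $T$, a fixed number of steps carries $A_i'-Tve$ into the interior of the $i$th trap. Translating the measure by $Tve$ gives a measure $\mu$ that does the same for $A_i'$.

*Finite data.* Restrict $\mu$ to a large ball, and approximate the restriction weakly by finitely many points of equal weight. The sample mean and $J$ are then approximated uniformly on any given compact set. Our requirements concern finitely many steps from compact sets and are open conditions, so they are preserved. □

THEOREM 2. *If $K$ is soft, every split pattern is separated by $K_\alpha$ for all large $\alpha$. For each $\beta>0$, the kernel $G^\beta$ separates a pattern if and only if the pattern is split.*

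PROOF. After composing with a reflection if necessary, the diffeomorphism of Definition 2 preserves orientation. Apply Lemmas 1 and 2. For $G^\beta$ we have $v=a/(2\beta)$, so $\Gamma$ contains the pattern when $a$ is large, and no change of bandwidth is needed. The converse is Theorem 1. □

## V. Folding

So far all soft kernels have behaved alike. We now show that each non-Gaussian one can make a point overtake another on the axis, and that this is enough to fold space.

### A. Overtaking

LEMMA 3. *Let $K$ be soft and not Gaussian. There are $t_1<t_2$ and an axially symmetric measure $\nu$, with a smooth density of compact support in $\{s_1>t_2\}$, such that $m_\nu$ is defined at $t_1e$ and $t_2e$, and*

$$m_\nu(t_1e)_1>m_\nu(t_2e)_1.\tag{8}$$

PROOF. For $t_1<t_2$, consider the ratio $Q(s)=K(s-t_1e)/K(s-t_2e)$ on the open set where $s_1>t_2$ and the denominator is positive.

Suppose that $Q$ depends only on $s_1$, for every choice of $t_1,t_2$. Taking $\|s'\|^2=u$ gives

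$$k(c+u)k(b)=k(c)k(b+u)$$

whenever $0<b<c$, $u\ge0$, and $k(b+u)>0$. If $k$ had a first zero $R$, the choice $c<R$, $u=R-c$ would violate this. So $k$ is positive. Letting $b\to0$ gives $k(c+u)k(0)=k(c)k(u)$, and $K$ is Gaussian.

Hence, for some $t_1<t_2$, there are $s,\tilde s$ with the same first coordinate and $Q(s)<Q(\tilde s)$. Moving $\tilde s$ slightly, we may assume $s_1<\tilde s_1$. Spread a unit mass uniformly over the orbit of each point under axial symmetry.

The share of the orbit of $\tilde s$ in the sample mean is larger at $t_1e$ than at $t_2e$, which gives (8). The inequality survives a slight smoothing of the two masses. □

LEMMA 4. *Let $K$ be soft and not Gaussian. If $a$ is large, $\mathcal G$ contains the fold $x\mapsto(|x_1|,x')$.*

PROOF. *Step 1.* The speed $v$ is the derivative of $\log Z(a^2)$ with respect to $a$. This function is convex and increasing, and it grows at most polynomially because $\gamma>1$. So $v$ increases with $a$ and also grows at most polynomially.

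Take $\nu$ from Lemma 3. Choose $b>t_2$ and $\eta>0$ such that $\nu$ is supported in $\{s_1>b+\eta\}$. The measure $\mu=\mu_0+e^{ab}\nu$ is the conveyor with an axially symmetric obstacle $\varphi$. On the axis, $m_\varphi(te)=h(t)e$, where

$$h(t)=t+v+\frac{\int(s_1-t-v)K(s-te)\,d\nu}{e^{a(t-b)}+\int K(s-te)\,d\nu}.$$

As $a\to\infty$, we have $h(t_j)\to m_\nu(t_je)_1$ for $j=1,2$. On $t\ge b+\eta$, the fraction and its derivative are uniformly $O((1+a)(1+v)e^{-a\eta})$. For $t\le b+\eta$, both $t+v$ and the support of $\nu$ lie ahead of $t$. We can therefore fix $a$ so large that

$$h(t_1)>h(t_2)>b+\eta,\qquad h(t)>t\ \text{ for all }t,\qquad h'>0\ \text{ on }[b+\eta,\infty).\tag{9}$$

*Step 2.* By (9), every trajectory on the axis tends to $+\infty$. Its steps tend to $v$, so $F_\varphi$ is summable along it. Thus $P_\varphi$ is defined near the whole axis, where $P_\varphi(te)=f(t)e$ and $f(t+v)=f(t)+v$.

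On the axis, the entry map is continuous, tends to $-\infty$ at $-\infty$, and is unbounded above. It therefore sends some $p_1<p_2$ to $t_1,t_2$, respectively. The next step reverses their order. The map $\lim_T(h^T-Tv)$ is strictly increasing on $[b+\eta,\infty)$, since its derivative is a product of positive factors with summable distances from 1. Hence

$$f(p_1)>f(p_2).\tag{10}$$

By symmetry, $Dm_\varphi$ is diagonal on the axis. Its last $n-1$ entries equal

$$-\frac{\int s_2\,\partial_2K(s-te)\,d\mu}{\int K(s-te)\,d\mu}.$$

This is positive, because $k$ is nonincreasing and nonconstant and $\mu$ has a positive density. So $DP_\varphi(te)=\operatorname{diag}(f'(t),\tau(t),\dots,\tau(t))$ with $\tau$ continuous and positive.

Conjugate $P_\varphi$ by the realizable map $\operatorname{diag}(1,\delta,\dots,\delta)$ and let $\delta\to0$. This shows that

$$y\mapsto(f(y_1),\tau(y_1)y')\tag{11}$$

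is realizable on $X$.

*Step 3.* Let $f^*$ be the maximum of $f$ on $(-\infty,p_2]$. By (10) and Sard's theorem, $f$ has a regular value $c$ with $\max\{f(p_2),f^*-v\}<c<f^*$. Let $(p,q)$ be a component of $\{f>c\}$ containing a point where this maximum is attained.

Then $q<p_2$ and $f'(p)>0>f'(q)$. Also $q-p<v$, because $f(p+v)=c+v>f^*$. So both $(p,q)$ and $[c,f^*]$ fit into $(-v/2,v/2)$ after translation.

By Lemma 1 and passage to limits, $\mathcal G$ contains all maps $(u(x_1),\sigma(x_1)x')$ with $u$ continuous and nondecreasing and $\sigma$ continuous and positive. Composing these with (11), we find that $\mathcal G$ contains

$$x\mapsto\bigl(u_1(f(u_2(x_1))),\,x'\bigr)$$

for all continuous nondecreasing $u_2:R\to(p,q)$ and $u_1:[c,f^*]\to R$.

Choose $c'>c$ so close to $c$ that $f$ maps an interval at each end of $(p,q)$ bijectively onto $(c,c']$, and $f\ge c'$ between these intervals. Given $L>\varepsilon>0$, let $u_1$ map $[c,c']$ affinely onto $[-L-1,0]$ and vanish beyond $c'$.

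For $\varepsilon\le|t|\le L$, let $u_2(t)$ be the point at which $u_1\circ f=-|t|$, taken in the left interval if $t<0$ and in the right one if $t>0$. Extend $u_2$ continuously and monotonically. The composite is within $\varepsilon$ of $-|t|$ on $[-L,L]$.

Thus $\mathcal G$ contains $(-|x_1|,x')$. Conjugating by a half turn gives the fold. □

### B. Opening Holes

THEOREM 3. *Let $K$ be soft and not Gaussian. A pattern is separated by $K_\alpha$ for all large $\alpha$, with equally weighted data, in each of the following cases.*

1) *$n=2$, and the pattern is arbitrary.*

2) *$n\ge3$, and each $A_i$ is invariant under rotations of the last two coordinates.*

PROOF. Fix $a$ as in Lemma 4. By Lemma 2, it suffices to find a member of $\mathcal G$ that maps the $A_i$ into disjoint balls.

1) Every orientation-preserving homeomorphism of the plane is a locally uniform limit of diffeomorphisms [15], and so belongs to $\mathcal G$. We use the Schoenflies theorem [16] to straighten curves by such homeomorphisms.

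Enlarge the $A_i$ to disjoint compact polygonal surfaces with boundary. Let $A$ be their union, and label each component by its index $i$. We use induction on the number of boundary circles of $A$. If all components are discs, a homeomorphism moves those of label $i$ into the $i$th of $r$ disjoint balls.

Otherwise, there is a component $C$ that has a hole and is enclosed by no other component. Draw a simple polygonal ray that starts just inside a hole of $C$, crosses $C$ in a single arc, and continues to infinity without meeting $A$ again. Let $N$ be a thin regular neighborhood in $C$ of this arc together with the boundary circle of the hole. Then $N$ is an annulus, the ray crosses it once, and the closure of $A\setminus N$ misses the ray.

Apply a homeomorphism that takes $N$ to $\{1\le\|x\|\le2\}$ and the ray to the closed negative half of the axis. Next, reparametrize the polar angle so that the closure of $A\setminus N$ moves into $\{x_1>0\}$. This keeps $N$ in place.

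The fold now lays the left half of $N$ on its right half and fixes the rest of $A$. Points with different labels remain distinct. The image is $A$ with a band removed, and this removal joins two boundary circles into one. Straighten the image to a polygonal surface and apply the induction hypothesis.

2) Since $\mathcal G$ contains rotations, it contains the fold in each coordinate. Following a fold by a monotone map squares that coordinate. Singular linear maps also belong to $\mathcal G$, as limits of orientation-preserving ones. Hence $\mathcal G$ contains

$$x\mapsto(x_1,\dots,x_{n-2},\,x_{n-1}^2+x_n^2,\,0).$$

By symmetry, the images of the $A_i$ are disjoint compact subsets of $\{x_n=0\}$. Add to $x_n$ a smooth function of the other coordinates that equals $iL$ on the $i$th image. For large $L$, the resulting sets lie in disjoint balls. □

## VI. Sharp Kernels

For a sharp kernel the sample mean is discontinuous, so it can cut a pattern into pieces. With rapidly increasing weights, each point moves almost to its heaviest neighbor, much as in the graph-theoretic clustering of Koontz, Narendra, and Fukunaga [17].

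THEOREM 4. *If $K$ is sharp and $n\ge2$, every pattern is separated by $K_\alpha$ for all large $\alpha$.*

PROOF. After scaling and translation, the kernel has radius 1 and $A=\bigcup A_i$ lies within $1/20$ of $e$. Say that $x$ *sees* $s$ if $\|x-s\|\le1$.

We rank the data and give the point of rank $j$ the weight $W^j$. Since the kernel is bounded below on its support, $m(x)$ is within $O(1/W)$ of the highest-ranked point that $x$ sees, uniformly in $x$. The data are arranged in levels, and later levels outrank earlier ones.

*The first level.* For small $\eta>0$, take a finite $\eta/2$-dense subset $D\subset A$. For $p\in D$, choose $\sigma_1(p)$ within $\eta/4$ of

$$\hat p=p+(1-\eta)p/\|p\|.$$

Make the first coordinates of these points distinct; they lie in $[1.9,2.1]$. Rank the points by increasing $\|p\|$, breaking ties arbitrarily.

Each $x\in A$ sees $\sigma_1(p)$ when $\|x-p\|\le\eta/2$. Let $\sigma_1(q)$ be the highest-ranked point of this level that $x$ sees. Then $\|q\|\ge\|x\|-\eta/2$, and so

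$$1-\tfrac32\eta\le\|\hat q\|-\|x\|\le\|\hat q-x\|\le1+\tfrac14\eta.$$

Together with the identity

$$\|\hat q-x\|^2=(\|\hat q\|-\|x\|)^2+\|\hat q\|\,\|x\|\,\Bigl\|\frac q{\|q\|}-\frac x{\|x\|}\Bigr\|^2,$$

this gives $\|x-q\|=O(\sqrt\eta)$. Fix $\eta$ so small that $x$ and $q$ must lie in the same $A_i$.

*Later levels.* Choose $0<\delta<1/10$ smaller than half of every gap between the first coordinates in level 1. Put

$$\sigma_{j+1}(p)=\sigma_j(p)+(1-\delta)e+d_j(p),\qquad d_j(p)\perp e,\quad\|d_j(p)\|\le\sqrt\delta.$$

Choose the side steps so that, at some level $L$, we have $\sigma_L(p)-\sigma_L(p)_1e=3ie_2$ for all $p\in D\cap A_i$. Within each level after the first, rank by increasing first coordinate.

The point $\sigma_{j+1}(p)$ is at distance less than 1 from $\sigma_j(p)$. Every point of higher rank is at distance greater than 1 from $\sigma_j(p)$, as its first coordinate alone shows. No point of $A$ sees beyond level 1.

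*The last level.* Let $b$ be the largest first coordinate in level $L$. Add the points $c_i=(b+\tfrac12)e+3ie_2$, with the highest ranks. Each $c_i$ is within $0.7$ of $\sigma_L(p)$ for $p\in D\cap A_i$. It is at distance greater than 1 from $A$ and from all other data points.

These inequalities are strict. For large $W$, the trajectory of $x\in A_i$ therefore passes close to $\sigma_1(q),\dots,\sigma_L(q),c_i$ in turn. On a small fixed ball about $c_i$, the set of points seen is constant. There $m-c_i$ has size and Lipschitz constant $O(1/W)$, so $m$ is a contraction of the ball. Its fixed point is the required $z_i$. □

COROLLARY 1. *Let $n\ge2$, and let $K$ be soft or sharp. There is a finite weighted data set for which one cluster contains a sphere and another contains its center if and only if $K$ is not Gaussian.*

PROOF. Combine Example 2 with Theorems 1, 3, and 4, and rescale. □

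## VII. Concluding Remarks

Cheng [1] singled out the Gaussian and truncated Gaussian kernels as the ones that are their own shadows. As to the shapes of their clusters, they are at opposite extremes. The Gaussian separates only split patterns, while any truncation of it separates every pattern at a suitable scale. In the plane, adding an arbitrarily small multiple of a Gaussian of different width has the same effect.

The theorems describe what mean shift can do. They do not say that nested clusters are typical. The data constructed here need not resemble the pattern, and no bound on their number is given.

For soft non-Gaussian kernels in dimension three or more, the problem remains open for general patterns. A test case is a knotted solid torus together with the complement, in a large ball, of a slightly thicker one. Kernels with heavy tails, for which the conveyor does not exist, are also not covered.
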